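# Fano's Inequality for Approximate Differential Privacy via Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality turns the geometry of a parameter set into a minimax lower bound for any model and any loss. It has a counterpart for pure differential privacy, but that counterpart is false for approximate privacy. Lower bounds for approximate privacy therefore rest on fingerprinting attacks built for one model and one loss at a time. Even for a Gaussian mean in a convex set, no geometric formula for the private rate has been available.

We prove that an isoperimetric inequality for a prior is a lower bound for approximate privacy, in every model and for every loss. It follows that the private Fano inequality does hold for polynomially small $\delta$ whenever the prior is log-concave. The method is tight in two general settings. Up to logarithmic factors that do not involve the dimension, it gives the sample complexity of private mean estimation in an arbitrary norm and, for $n\ge\varepsilon^{-2}$, under an arbitrary compact convex constraint.

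## 1 Introduction

The difficulty of a statistical problem can often be read from the geometry of its parameter set. If many well-separated parameters produce similar data, no estimator can tell them apart. Fano's inequality makes this precise, and the relevant geometric quantity is the local metric entropy.

The same quantity governs pure differential privacy. Packing arguments bound the sample size from below [16, 1], and private hypothesis selection gives corresponding upper bounds [7].

Approximate privacy behaves differently. An $(\varepsilon,\delta)$-private algorithm can choose among arbitrarily many well-separated hypotheses at a privacy cost that depends on $\log(1/\delta)$ rather than on their number. A large packing alone therefore says little about that cost.

The main substitutes are fingerprinting and score attacks [8, 15, 9]. They give sharp bounds for several problems, but each use needs a suitable prior and an integration-by-parts identity adapted to the loss. Lyu and Talwar [24] made this technique more geometric, and left open which geometric properties determine the private sample complexity of a set of queries. We address the statistical form of that question: what replaces Fano's inequality and metric entropy under approximate privacy?

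Our contributions are as follows.

- We prove an isoperimetric lower bound for arbitrary models and losses (Theorem 3.3). It involves only total variation and Hellinger distances.
- We deduce a Fano inequality for approximate privacy and log-concave priors (Theorem 3.5). One consequence is an $\Omega(m/(\alpha\varepsilon))$ lower bound for learning any regular $m$-parameter family to small total variation error $\alpha$.
- We give matching algorithms. Under a convex constraint, the cost of privacy is an isoperimetric dimension of the constraint set (Theorem 3.8). In an arbitrary norm, it is the Cheeger constant of the unit ball (Theorem 3.9). Both algorithms work for every data distribution that satisfies a log-Sobolev inequality.

## 2 Background and Related Work

**Differential Privacy.** An algorithm $M$ on $n$ records is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$$
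for all events $S$ and all datasets $x,x'$ that differ in one record [14]. The case $\delta=0$ is pure privacy. We assume $0<\varepsilon\le1$ throughout.

**Packing and Fano Bounds.** Hardt and Talwar [16] proved volume lower bounds for pure privacy. Karwa and Vadhan [19] compared the outputs of a private algorithm on two nearby distributions. Private Fano inequalities built on such comparisons appear in [1, 21]. These arguments use group privacy, which loses its force unless $\delta$ is about as small as the reciprocal of the packing size. Without privacy, Fano's inequality has a form for continuous priors [12], and log-concave priors have been used in Bayesian Cramér–Rao bounds [3].

**Fingerprinting and Score Attacks.** Fingerprinting lower bounds began with marginals [8, 15]. They were extended to exponential families and covariance estimation [18, 25, 29], to smooth models under squared error [9], and to exponential tilts of query sets [24]. A recent preprint [31] derives privacy, replicability and memorization lower bounds from data processing inequalities, including a bound for rank-one Gaussian PCA.

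**Geometric Characterizations.** Without privacy, local entropy determines the minimax rate for a Gaussian mean in a convex set [26]. Nikolov, Talwar and Zhang [27] characterize private query release up to factors polylogarithmic in the number of queries and the universe size. Nikolov and Tang [28] treat unbiased private mean estimators. Closest in spirit to our work, Hopkins et al. [17] show that replicable mean estimation is equivalent to tiling space with small surface area.

## 3 Isoperimetry as a Privacy Lower Bound

We write $\mathrm{TV}$ for total variation distance and $\mathrm{He}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathrm{He}$. The letters $c,C$ denote positive absolute constants.

Let $\Theta$ be a metric space and $\theta\mapsto P_\theta$ a model that is continuous in total variation. A task assigns to each output $a$ the Borel set $V_a\subseteq\Theta$ of parameters for which $a$ is correct. For a prior $\pi$, define
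$$\mathrm{succ}_\pi(M)=\Pr[\theta\in V_{M(X)}],\qquad\theta\sim\pi,\quad X\sim P_\theta^n.$$

In statements 3.2 through 3.5, outputs range over a countable set. This loses nothing for estimation, since rounding to a fine grid preserves privacy.

**Definition 3.1 (Neighborhoods and Boundary).** A $(t,h)$-neighborhood system assigns to each $\theta$ a set $\mathcal N(\theta)\subseteq\Theta$ containing $\theta$, such that
$$\mathrm{TV}(P_\theta,P_{\theta'})\le t\quad\text{and}\quad\mathrm{He}^2(P_\theta,P_{\theta'})\le h\qquad\text{for all }\theta'\in\mathcal N(\theta).$$
The *core* of a closed set $L$ is $L^-=\{\theta:\mathcal N(\theta)\subseteq L\}$, which we require to be Borel. Its *boundary* is $\partial L=L\setminus L^-$. We put
$$\eta=n(7\varepsilon t+16h+5\delta).$$

**Lemma 3.2 (Simultaneous Stability).** *Let $M$ be $(\varepsilon,\delta)$-DP, and let $q_a(P)=\Pr_{X\sim P^n}[M(X)=a]$. Let $\mathcal Q$ be any nonempty set of distributions with $\mathrm{TV}(P,Q)\le t$ and $\mathrm{He}^2(P,Q)\le h$ for all $Q\in\mathcal Q$. Then (proof in Appendix A.1)*
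$$\sum_a\ \inf_{Q\in\mathcal Q}q_a(Q)\ \ge\ 1-\eta.$$

The infimum is inside the sum. So all the output distributions share one common component of mass $1-\eta$, however large $\mathcal Q$ is. A pairwise comparison does not give this, and the difference is the source of the dimension factors below.

**Theorem 3.3 (Isoperimetric Lower Bound).** *Fix a $(t,h)$-neighborhood system, a prior $\pi$ and $\beta,\lambda\ge0$. Suppose that for every closed $L\subseteq\Theta$ and every $a$,*
$$\pi(L\cap V_a)\le\beta\,\pi(L)+\lambda\,\pi(\partial L).\tag{1}$$
*Then every $(\varepsilon,\delta)$-DP algorithm satisfies (proof in Appendix A.2)*
$$\mathrm{succ}_\pi(M)\le\beta+\lambda\eta.$$

Condition (1) says that a set on which one answer is often correct must have a large boundary. Its simplest instance is expansion. Write $\mathcal N(S)=\bigcup_{\theta\in S}\mathcal N(\theta)$, measured by outer measure if necessary.

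**Corollary 3.4 (Expansion).** *If $\pi(\mathcal N(S))\ge\Lambda\pi(S)$ for every Borel set $S$ contained in some $V_a$, then $\mathrm{succ}_\pi(M)\le1/\Lambda+\eta$ (proof in Appendix A.2).*

### 3.1 Connection with Fano's Inequality and Packing

A prior is log-concave if $\pi((1-s)S+sT)\ge\pi(S)^{1-s}\pi(T)^s$ for all compact $S,T$ and $0<s<1$. By the Brunn–Minkowski inequality, the uniform distribution on a convex body is an example.

**Theorem 3.5 (Fano's Inequality for Approximate Privacy).** *Let $\Theta\subset\mathbb R^m$ be compact and convex, and let $\tau,\kappa>0$. Suppose that for all $\theta,\omega\in\Theta$ and $s\in[0,1]$,*
$$\mathrm{TV}(P_\theta,P_{(1-s)\theta+s\omega})\le s\tau,\qquad\mathrm{He}(P_\theta,P_{(1-s)\theta+s\omega})\le s\kappa.\tag{2}$$
*Let $\pi$ be a log-concave prior on $\Theta$ with $\pi(V_a)\le p$ for all $a$, where $0<p\le1/3$. Then every $(\varepsilon,\delta)$-DP algorithm satisfies (proof in Appendix A.3)*
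$$\mathrm{succ}_\pi(M)\le\sqrt p+\frac{n\,(19\,\varepsilon\tau+55\sqrt\delta\,\kappa)}{\log(1/p)}+13\,n\delta.$$

This has the shape of the classical inequality, with $n\varepsilon\tau$ in place of the mutual information. Log-concavity cannot simply be dropped (Appendix B).

**Corollary 3.6 (Volume Bound).** *Let $\Theta\subset\mathbb R^m$ be a convex body satisfying (2). Let $B$ be the unit ball of any norm, with $\mathrm{vol}(\alpha B)\le9^{-m}\mathrm{vol}(\Theta)$. Suppose an $(\varepsilon,\delta)$-DP estimator has error at most $\alpha$ with probability at least $0.9$ at every $\theta$. If $\delta\le\min\{(\varepsilon\tau/\kappa)^2,\,1/(100n)\}$, then (proof in Appendix A.3)*
$$n\ge\frac{m}{90\,\varepsilon\tau}.$$

For pure privacy, packing gives $n\ge cm/(\varepsilon\min\{\tau,1\})$. Thus a packing bound obtained by comparing volumes survives approximate privacy, except that $\tau$ is no longer truncated at $1$. For $d$ marginals at constant accuracy, $m=d$ and $\tau\asymp\sqrt d$. This accounts for the familiar rates $d/\varepsilon$ and $\sqrt d/\varepsilon$.

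### 3.2 Connection with Private Minimax Rates

Let $K\subset\mathbb R^d$ be compact and convex. For $S\subseteq K$, write $S^\rho=\{x\in K:\mathrm{dist}(x,S)<\rho\}$. Distances are Euclidean unless another norm is named.

**Definition 3.7 (Local Entropy and Isoperimetric Dimension).**

1. The *local entropy* $H_K(\alpha)$ is the logarithm of the largest size of a subset of $K$ whose pairwise distances all lie in $(\alpha,4\alpha]$.
2. A prior $\pi$ on $K$ is $(\alpha,\rho)$-*expanding* if $\pi(S^\rho)\ge2\pi(S)$ for every Borel $S\subseteq K$ of diameter at most $\alpha$.
3. The *isoperimetric dimension* is
$$D_K(\alpha)=\sup\big(\{1\}\cup\{\alpha/\rho:\ K\text{ carries an }(\alpha,\rho)\text{-expanding prior}\}\big).$$

In $\mathbb R^k$, a ball of radius $\alpha$ doubles in volume when its radius grows by about $\alpha/k$. This is why $D_K$ behaves as a dimension. It can be arbitrarily smaller than $H_K$ (Appendix B).

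Let $\mathrm{LS}$ be the class of distributions on $\mathbb R^d$ satisfying the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2\,\mathbb E|\nabla f|^2$. It contains every $N(\theta,I)$ and every $1$-strongly log-concave distribution.

**Theorem 3.8 (Tightness under Convex Constraints).** *Let $0<\alpha<\mathrm{diam}\,K$. The following hold (proof in Appendix A.5).*

*(a) Suppose $n\ge\varepsilon^{-2}$ and $\delta\le1/(100n)$. If an $(\varepsilon,\delta)$-DP estimator has error at most $\alpha/3$ with probability at least $0.9$ under $N(\theta,I)$ for every $\theta\in K$, then*
$$n\ge c\left(\frac{H_K(\alpha)}{\alpha^2}+\frac{D_K(\alpha)}{\alpha\varepsilon}\right).$$

*(b) Suppose $0<\delta\le0.01$ and*
$$n\ge C\left(\frac{H_K(\alpha)}{\alpha^2}+\Big(1+\frac{D_K(\alpha)\sqrt{\log n}}{\alpha}\Big)\frac{\log(1/\delta)}{\varepsilon}\right).$$
*Then some $(\varepsilon,\delta)$-DP estimator of the mean has error at most $7\alpha$ with probability at least $0.9$ under every $P\in\mathrm{LS}$ with mean in $K$.*

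Up to logarithms, a large packing and an expanding prior are therefore the only obstacles in this regime.

For an arbitrary norm the answer is a classical invariant, and no restriction on $\varepsilon$ is needed. The *Cheeger constant* of a convex body $B$ is
$$\mathrm{Ch}(B)=\inf_{S\subseteq B}\frac{\mathrm{Per}(S)}{\mathrm{vol}(S)}.$$

**Theorem 3.9 (Tightness for Every Norm).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $B$, and let $w=\mathbb E\|G\|$ for $G\sim N(0,I)$. Measure error in this norm. The following hold (proof in Appendix A.6).*

*(a) Suppose $\delta\le\min\{\varepsilon^2,1/(100n)\}$. If an $(\varepsilon,\delta)$-DP estimator has error at most $\alpha$ with probability at least $0.9$ under every $N(\theta,I)$, then*
$$n\ge c\left(\frac{w^2}{\alpha^2}+\frac{\mathrm{Ch}(B)}{\alpha\varepsilon}\right).$$

*(b) Suppose $0<\delta\le0.01$. Some $(\varepsilon,\delta)$-DP estimator of the mean has this accuracy under every $P\in\mathrm{LS}$, provided*
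$$n\ge C\left(\frac{w^2}{\alpha^2}+\Big(1+\frac{\mathrm{Ch}(B)\sqrt{\log n}}{\alpha}\Big)\frac{\log(1/\delta)}{\varepsilon}\right).$$

## 4 Applications

Corollary 3.6 reduces a private lower bound to a volume estimate. Table 1 gives three examples. The first two rows recover rates known from fingerprinting for the usual norms [8, 15, 18, 25, 29]. To our knowledge, the third was known only for particular kinds of families.

**Table 1.** Lower bounds for success probability $0.9$ and $\delta\le\min\{\varepsilon^2/\Gamma^2,\,1/(100n)\}$. In the first two rows, $\Gamma=1$, $1\le q\le\infty$ and $\alpha\le c\,d^{1/q}$.

| Problem | Error | Samples required |
|---|---|---|
| Mean of a product distribution on $\{\pm1\}^d$ | $\ell_q$ norm | $c\,d^{1/2+1/q}/(\alpha\varepsilon)$ |
| Gaussian covariance, $\frac12I\preceq\Sigma\preceq\frac32I$ | Schatten $q$-norm | $c\,d^{3/2+1/q}/(\alpha\varepsilon)$ |
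| Any $m$-parameter family satisfying (3) | total variation | $c\,m/(\alpha\varepsilon)$ |

**Product Distributions.** The $\ell_q$ ball of radius $\alpha$ lies in the $\ell_1$ ball of radius $\alpha d^{1-1/q}$, so its volume is at most $(2e\alpha d^{-1/q})^d$. Take $\Theta=[-r,r]^d$ with $r=9e\alpha d^{-1/q}\le1/2$. Condition (2) holds with $\tau=\kappa=Cr\sqrt d$.

**Covariance Matrices.** Here $m=d(d+1)/2$. Let $U$ be uniform on the Frobenius unit sphere of symmetric matrices, and put $v=\mathbb E\|U\|_{\rm op}\le C/\sqrt d$.

The nuclear unit ball has volume radius at most $v$, by Urysohn's inequality. The operator unit ball has volume radius at least $1/v$, by Jensen's inequality in polar coordinates. The Schatten $q$-ball of radius $\alpha$ lies in the nuclear ball of radius $\alpha d^{1-1/q}$.

We may therefore take $\Theta=\{\Sigma:\|\Sigma-I\|_{\rm op}\le r\}$ with $r=C\alpha d^{-1/q}\le1/2$. On this set $\mathrm{He}\le C\|\Sigma-\Sigma'\|_F$, so (2) holds with $\tau=\kappa=Cr\sqrt d$.

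**Regular Families.** Suppose that for some norm on $\mathbb R^m$, throughout a ball $\Theta$ of radius $54\alpha$,
$$\tfrac12\|\theta-\theta'\|\le\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|,\qquad\mathrm{He}(P_\theta,P_{\theta'})\le\Gamma\|\theta-\theta'\|.\tag{3}$$
This holds for all small $\alpha$ around any interior point where the model is continuously differentiable in quadratic mean with nonsingular Fisher information.

Replace a learner's output by the first point of a countable dense subset of $\Theta$ whose distribution is within $2\alpha$ of it. When the learner succeeds, the resulting parameter error is at most $6\alpha$. Corollary 3.6 applies with $\tau=108\alpha$ and $\kappa=\Gamma\tau$. The constant in the lower bound does not depend on the family.

## 5 Discussion

**Relation to the Score Attack.** In a smooth model, the infinitesimal analogue of Lemma 3.2 bounds the expected norm of $\nabla_\theta\log q_a(P_\theta)$ by a multiple of $n\varepsilon$. The score attack uses an estimate of this kind and then integrates by parts against the prior. We apply an isoperimetric inequality to the level sets of $q_a$ instead, which is why the loss can be arbitrary. Using finite neighborhoods also keeps the dimension out of the term $5n\delta$.

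**Least Favorable Priors.** Theorem 3.8 identifies expanding priors as the hard priors for the privacy term. We do not know whether log-concave priors always attain $D_K$ up to logarithmic factors.

**Limitations.** Our upper and lower bounds differ by a factor $\sqrt{\log n}\,\log(1/\delta)$ in the privacy term and by an additive $\log(1/\delta)/\varepsilon$. Theorem 3.8 also loses a constant factor in accuracy, and its lower bound assumes $n\ge\varepsilon^{-2}$. The algorithms are not computationally efficient. We do not resolve the worst-case query release version of the question in [24].

## 6 Conclusion

A private algorithm is stable with respect to all nearby data distributions at once. This turns isoperimetric inequalities into lower bounds for approximate privacy, and it gives a Fano inequality for log-concave priors. For mean estimation in any norm, and under any compact convex constraint when $n\ge\varepsilon^{-2}$, the resulting bounds are tight up to logarithmic factors.

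## A Proofs

We use the following notation and standard facts.

- $Pf$ denotes $\int f\,dP$, and $f_+,f_-\ge0$ are the positive and negative parts of $f$.
- $B(y,\rho)$ is the open Euclidean ball, and $\bar X_\ell$ is the mean of the first $\ell$ records.
- For $N(\theta,I)$ and $N(\theta',I)$, both $\mathrm{TV}$ and $\mathrm{He}$ are at most $|\theta-\theta'|/2$.
- If $P\in\mathrm{LS}$, then every $1$-Lipschitz $f$ satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2/2}$ under every product $P^j$, for all real $u$ [22].

The last fact implies that sets $S,S'$ at distance at least $\Delta$ satisfy
$$P^j(S)\,P^j(S')\le e^{-\Delta^2/4}.\tag{4}$$
To see this, take $f=\mathrm{dist}(\cdot,S)$ and $u=\Delta/2$ in the inequality $P^j(S)P^j(S')e^{u\Delta}\le\mathbb Ee^{uf}\,\mathbb Ee^{-uf}\le e^{u^2}$.

### A.1 Proof of Lemma 3.2: Simultaneous Stability

Since there are countably many outputs, it suffices to prove $\sum_aq_a(Q_a)\ge1-\eta$ for every choice of distributions $Q_a\in\mathcal Q$.

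Let $u_a\ge0$ be such that $u_a^2$ is the $P$-density of the absolutely continuous part of $Q_a$. Let $X\sim P^n$ and $A=M(X)$. Then
$$\sum_aq_a(Q_a)\ge\mathbb E\prod_{i=1}^nu_A(X_i)^2.\tag{5}$$

**1. One record.** By the definitions of the two distances,
$$Pu_a\ge1-h/2,\qquad P(u_a-1)^2\le h,\qquad P(1-u_a^2)_+\le t.$$
Put $G_a=\{u_a\ge1/2\}$. Let $g_a=2(1-1/u_a)$ on $G_a$ and $g_a=0$ elsewhere. Then $|g_a|\le2$ and $P(G_a^c)\le4h$.

The identity $1-1/u=(u-1)-(u-1)^2/u$ gives
$$g_a\ge2(u_a-1)-4(u_a-1)^2$$
on $G_a$. The inequality also holds off $G_a$, where its right side is negative. Moreover, on $G_a$,
$$(g_a)_-=\frac{2(1-u_a^2)_+}{u_a(1+u_a)}\le\frac83(1-u_a^2)_+.$$

Hence $Pg_a\ge-5h$ and $P(g_a)_-\le8t/3$. Since $2\sinh\varepsilon\le2.4\varepsilon$,
$$e^{-\varepsilon}P(g_a)_+-e^{\varepsilon}P(g_a)_-=e^{-\varepsilon}Pg_a-2\sinh(\varepsilon)P(g_a)_-\ge-5h-7\varepsilon t.\tag{6}$$

**2. Linearizing the product.** Let $E$ be the event that $X_i\in G_A$ for all $i$. On $E$, the inequalities $e^x\ge1+x$ and $\log u\ge1-1/u$ give $\prod_iu_A(X_i)^2\ge1+\sum_ig_A(X_i)$. Define
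$$F_i(a,x)=g_a(x_i)\prod_{j\ne i}\mathbf 1_{G_a}(x_j).$$
Because $g_a$ vanishes off $G_a$,
$$\mathbb E\prod_iu_A(X_i)^2\ge\Pr(E)+\sum_i\mathbb EF_i(A,X).\tag{7}$$

**3. Resampling one record.** This step is the standard device behind generalization from privacy [5]. Let $A_i$ be the output of $M$ after $X_i$ is replaced by an independent copy. For any function $f$ with values in $[0,b]$, privacy gives
$$\mathbb Ef(A,X)\le e^\varepsilon\,\mathbb Ef(A_i,X)+b\delta,$$
and the same holds with $A$ and $A_i$ exchanged. Also, $X_i$ is independent of $(A_i,(X_j)_{j\ne i})$.

It follows that $\Pr[X_i\notin G_A]\le4eh+\delta$, so $\Pr(E)\ge1-n(11h+\delta)$. It also follows that
$$\mathbb EF_i(A,X)\ge\mathbb E\big[e^{-\varepsilon}(F_i)_+(A_i,X)-e^{\varepsilon}(F_i)_-(A_i,X)\big]-4\delta.$$
Conditionally on $(A_i,(X_j)_{j\ne i})$, the bracket has mean equal to an indicator times the left side of (6). Thus
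$$\mathbb EF_i(A,X)\ge-5h-7\varepsilon t-4\delta.$$
Substituting both estimates into (7) and (5) proves the lemma. ∎

### A.2 Proof of Theorem 3.3 and Corollary 3.4: Isoperimetric Lower Bound

The function $q_a(\theta)=q_a(P_\theta)$ is continuous, so the sets $L_{a,u}=\{q_a\ge u\}$ are closed. Let $\underline q_a(\theta)=\inf_{\mathcal N(\theta)}q_a$. Then $L_{a,u}^-=\{\underline q_a\ge u\}$, so $\underline q_a$ is Borel.

Apply (1) to $L_{a,u}$ and integrate over $u\in(0,1]$. This gives
$$\int_{V_a}q_a\,d\pi\le\beta\int q_a\,d\pi+\lambda\int(q_a-\underline q_a)\,d\pi.$$
Now sum over $a$. The left side becomes $\mathrm{succ}_\pi(M)$. On the right, $\sum_aq_a=1$, and $\sum_a(q_a-\underline q_a)\le\eta$ by Lemma 3.2. This proves the theorem.

For the corollary, take $S=L^-\cap V_a$. Then $\mathcal N(S)\subseteq L$, so
$$\pi(L\cap V_a)\le\pi(S)+\pi(\partial L)\le\pi(L)/\Lambda+\pi(\partial L).$$
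This is (1) with $\beta=1/\Lambda$ and $\lambda=1$. ∎

### A.3 Proof of Theorem 3.5 and Corollary 3.6: Fano's Inequality

Let $k=\log(1/p)>1$ and $0<s\le1/k$. The sets $\mathcal N(\theta)=(1-s)\theta+s\Theta$ form an $(s\tau,s^2\kappa^2)$-neighborhood system with compact cores.

**1. Isoperimetry.** We use the usual homothety argument for log-concave measures (see, for example, [6]). Since $(1-s)L^-+s\Theta\subseteq L$, we have $\pi(L)\ge\pi(L^-)^{1-s}$. Hence $\pi(L^-)\le\pi(L)^{1+s}$, and
$$\pi(\partial L)\ge\pi(L)\big(1-\pi(L)^s\big).$$

If $\pi(L)\ge\sqrt p$, then $\pi(L\cap V_a)\le p\le\sqrt p\,\pi(L)$. Otherwise, $1-\pi(L)^s\ge1-e^{-sk/2}\ge0.39\,sk$. In both cases (1) holds with $\beta=\sqrt p$ and $\lambda=2.6/(sk)$.

**2. Choice of $s$.** Theorem 3.3 gives
$$\mathrm{succ}_\pi(M)\le\sqrt p+\frac{2.6\,n}{k}\Big(7\varepsilon\tau+16\kappa^2s+\frac{5\delta}s\Big).$$
Take $s=\min\{1/k,\sqrt\delta/\kappa\}$, or let $s\to0$ if $\delta=0$. Then $16\kappa^2s+5\delta/s\le21\kappa\sqrt\delta+5\delta k$. This proves the theorem.

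**3. The corollary.** Round the estimator so that its error is at most $9\alpha/8$. For the uniform prior we may then take $p=8^{-m}$. The theorem gives
$$0.9\le8^{-1/2}+\frac{74\,n\varepsilon\tau}{m\log8}+0.13,$$
which implies $n\ge m/(90\varepsilon\tau)$. ∎

### A.4 From Padded Partitions to Private Algorithms

Both upper bounds use the following lemma. Its mechanism is propose-test-release [13] with stable subsets, as in [20, 23].

**Lemma A.1.** *Let $\Phi$ be a random Borel labelling of $\mathbb R^d$ that is independent of the data and takes countably many values in each realization. Call $y$ padded if $\Phi$ is constant on $B(y,\rho)$. Suppose $0<\delta\le0.01$ and*
$$n\ge C\Big(1+\frac{\sqrt{\log n}}\rho\Big)\frac{\log(1/\delta)}\varepsilon.$$
*Then there are an integer $\ell\in[n/2,n]$ and an $(\varepsilon,\delta)$-DP algorithm $M$, using $\Phi$ as internal randomness, such that for every $P\in\mathrm{LS}$,*
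$$\Pr\big[\bar X_\ell\text{ is padded and }M(X)\ne\Phi(\bar X_\ell)\big]\le0.02.$$

*Proof.* Fix a realization of $\Phi$. Put $r=\lceil2+2\varepsilon^{-1}\log(1/\delta)\rceil$ and $\ell=n-2r$.

**1. The mechanism.** Call a set $T\subseteq[n]$ with $|T|\ge\ell$ *stable* if the means of all its $\ell$-element subsets have the same label. That label is the value of $T$. Let $\sigma(x)$ be the largest size of a stable set. Deleting an element from a stable set of size greater than $\ell$ leaves it stable, so $\sigma$ changes by at most $1$ when one record changes.

Draw Laplace noise $Z$ of scale $1/\varepsilon$. If $\sigma(x)+Z>n-r/2$, output the value of the lexicographically first largest stable set. Otherwise output $\perp$.

**2. Privacy.** Let $x$ and $x'$ differ in one record. Suppose first that $\sigma(x),\sigma(x')\ge n-r+1$. Their largest stable sets then share at least $\ell$ unchanged records, so they have the same value. The two outputs are the same post-processing of a Laplace mechanism, which is $\varepsilon$-DP.

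Otherwise $\sigma(x),\sigma(x')\le n-r+1$. Each output then equals $\perp$ with probability at least $1-\frac12e^{-\varepsilon(r/2-1)}\ge1-\delta$.

**3. Accuracy.** Fix an $\ell$-element set $T\ne[\ell]$, and let $j=|T\setminus[\ell]|\le2r$. Condition on the records in $T\cap[\ell]$. We can then write $\bar X_\ell=y(U)$ and $\bar X_T=y(U')$, where $U,U'\sim P^j$ are independent and $y$ is $(\sqrt j/\ell)$-Lipschitz.

Color each label red or blue by an independent fair coin. Consider the sets
$$\{u:y(u)\text{ is padded and has a red label}\},\qquad\{u:y(u)\text{ has a blue label}\}.$$
They are at distance at least $\rho\ell/\sqrt j$. Averaging (4) over the coloring gives
$$\Pr\big[\bar X_\ell\text{ is padded and }\Phi(\bar X_T)\ne\Phi(\bar X_\ell)\big]\le4\exp\Big(-\frac{\rho^2\ell^2}{8r}\Big).$$

There are at most $n^{2r}$ sets $T$. By the assumption on $n$, the union of these events has probability at most $0.01$. If $\bar X_\ell$ is padded and none of them occurs, then $[n]$ is stable. The mechanism then releases $\Phi(\bar X_\ell)$ except with probability $\frac12e^{-\varepsilon r/2}\le0.01$. ∎

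### A.5 Proof of Theorem 3.8: Convex Constraints

Write $H=H_K(\alpha)$ and $D=D_K(\alpha)$. Since $\mathrm{diam}\,K>\alpha$, we have $H\ge\log2$. By Appendix B, $D$ is finite.

**1. Lower bound: entropy.** Round the estimator so that its error is at most $\alpha/2$. With probability $0.9$ it then identifies the true member of a set attaining $H$.

If that set has at least three points, the classical Fano inequality gives $0.9H\le8n\alpha^2+\log2$. If it has two, then $0.8\le\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le2\alpha\sqrt n$. In both cases $n\ge cH/\alpha^2$.

**2. Lower bound: isoperimetry.** Let $\pi$ be $(\alpha,\rho)$-expanding. The sets $\mathcal N(\theta)=K\cap B(\theta,\rho)$ form a $(\rho/2,\rho^2/4)$-neighborhood system with closed cores. Each $V_a$ has diameter at most $\alpha$. Corollary 3.4 therefore gives
$$0.9\le\tfrac12+3.5\,n\varepsilon\rho+4n\rho^2+0.05.$$
Since $n\ge\varepsilon^{-2}$, we have $n\rho^2\le(n\varepsilon\rho)^2$. Hence $n\varepsilon\rho\ge0.09$.

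If $D>1$, this yields $n\ge0.09D/(\alpha\varepsilon)$. If $D=1$, take the geometric mean of the bounds $n\ge c/\alpha^2$ and $n\ge\varepsilon^{-2}$. This proves (a).

**3. A Lipschitz estimator at the nonprivate rate.** We use Q-aggregation [11]. Let $\mathcal Z\subseteq K$ be a maximal set with pairwise distances greater than $2\alpha$. For a probability vector $\lambda$ on $\mathcal Z$, write $z_\lambda=\sum_z\lambda_zz$ and
$$J_y(\lambda)=|y-z_\lambda|^2+\sum_z\lambda_z|y-z|^2.$$
Let $\psi(y)=z_{\hat\lambda}\in K$, where $\hat\lambda$ minimizes $J_y$.

The function $J_y(\lambda)$ equals $|z_\lambda|^2$ plus an affine function of $\lambda$. Therefore
$$J_y(\lambda)\ge J_y(\hat\lambda)+|z_\lambda-\psi(y)|^2.$$
In particular, $\psi(y)$ does not depend on the choice of minimizer. Applying this inequality at $y$ and $y'$ and adding gives
$$2|\psi(y)-\psi(y')|^2\le4\langle y-y',\psi(y)-\psi(y')\rangle.$$
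So $\psi$ is $2$-Lipschitz.

To bound the error, translate so that the true mean is $0$, and put $\xi=\bar X_\ell$. Choose $z_0\in\mathcal Z$ with $|z_0|\le2\alpha$. Compare $\hat\lambda$ with the point mass at $z_0$, and use $|z|^2\ge\frac12|z-z_0|^2-|z_0|^2$. This gives
$$|\psi(\xi)|^2\le3|z_0|^2+\max_{z\in\mathcal Z}\Big(4\langle\xi,z-z_0\rangle-\tfrac12|z-z_0|^2\Big).$$
The term indexed by $z\ne z_0$ is positive with probability at most $\exp(-\ell|z-z_0|^2/128)$.

Next we count the points of $\mathcal Z$. Shrinking a configuration toward one of its points shows that $H_K$ is nonincreasing. By taking a maximal packing, a subset of $K$ with diameter at most $R$, where $R\ge4\alpha$, splits into at most $e^H$ pieces of diameter at most $R/2$. Iterating shows that for each $j\ge1$, at most $e^{(j+1)H}$ points $z$ satisfy $2^j\alpha<|z-z_0|\le2^{j+1}\alpha$.

If $\ell\ge1024H/\alpha^2$, the maximum is therefore positive with probability at most
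$$\sum_{j\ge1}e^{(j+1-8\cdot4^j)H}\le0.01.$$
Thus $\psi(\bar X_\ell)$ is within $4\alpha$ of the mean with probability at least $0.99$.

**4. A padded partition of $K$.** We use region growing and minimax duality, as in [4, 10]. Put $\rho_0=\alpha/(2D)$ and $\rho_1=\rho_0/100$.

No prior is $(\alpha,\rho_0)$-expanding. So for every nonzero finite measure $\mu$ on $K$, there is a set $S_0$ of diameter at most $\alpha$ with $\mu(S_0^{\rho_0})<2\mu(S_0)$. Define $S_{j+1}=S_j^{\rho_1}$. Since $S_{100}\subseteq S_0^{\rho_0}$, some $j<100$ satisfies
$$\mu(S_j)\ge2^{-1/100}\mu(S_{j+1})\ge0.99\,\mu(S_{j+1})>0,\qquad\mathrm{diam}\,S_j\le2\alpha.$$

Let $F$ be a finite $(\rho_1/4)$-net of $K$, and let $\mu$ be a probability measure on $F$. Apply the preceding paragraph repeatedly to the restriction of $\mu$ to the remaining points. Each time, make the remaining points of $S_j$ a cluster, and then remove all points of $S_{j+1}$. The resulting clusters have diameter at most $2\alpha$, mutual distances at least $\rho_1$, and total mass at least $0.99$.

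There are finitely many families of subsets of $F$ with these diameter and separation properties. By the minimax theorem, some distribution over them covers each point of $F$ with probability at least $0.99$.

Draw such a family and fix a representative of each cluster. Let $\phi(x)$ be the representative of the unique cluster at distance less than $\rho_1/2$ from $x$, or $\perp$ if there is none. For each $x\in K$, its nearest net point is covered with probability at least $0.99$. In that case $\phi$ is constant on $B(x,\rho_1/4)$, and $|\phi(x)-x|\le3\alpha$.

**5. The estimator.** Apply Lemma A.1 to $\Phi=\phi\circ\psi$ with $\rho=\rho_1/8=\alpha/(1600D)$. By Steps 3 and 4, with probability at least $0.98$ the point $\bar X_\ell$ is padded and its label is within $7\alpha$ of the mean. The private estimator therefore succeeds with probability at least $0.96$. This proves (b). ∎

### A.6 Proof of Theorem 3.9: Arbitrary Norms

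Write $\mathrm{Ch}=\mathrm{Ch}(B)$ and $b=\max_{|x|=1}\|x\|$. In the lower bound, we round the estimator to a grid and absorb the resulting constant factor into $\alpha$.

**1. The nonprivate term.** By Anderson's lemma, the sample mean is minimax for this loss. Hence $\Pr[\|G\|\le\alpha\sqrt n]\ge0.9$. The mean of a Gaussian norm is at most an absolute constant times its median, so $n\ge cw^2/\alpha^2$.

**2. The privacy term when $\mathrm{Ch}<4b$.** Take $\Theta$ to be a segment of Euclidean length $18\alpha/b$ in a direction attaining $b$, with the uniform prior. Theorem 3.5 applies with $p=1/9$ and $\tau=\kappa=9\alpha/b$. It gives $n\ge cb/(\alpha\varepsilon)$, which suffices.

**3. The privacy term when $\mathrm{Ch}\ge4b$.** Let $\pi$ be uniform on a cube $\Theta$. Put $V_a=a+\alpha B$ if $a+2\alpha B$ lies in the interior of $\Theta$, and $V_a=\emptyset$ otherwise. If the cube is large enough, then $\mathrm{succ}_\pi(M)\ge0.85$. Use the neighborhoods $\Theta\cap B(\theta,\rho)$ with $\rho=\min\{\varepsilon,\alpha/\mathrm{Ch}\}$.

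Fix a closed set $L$ and an output $a$ with $V_a\ne\emptyset$. Define
$$f(x)=\min\{1,\mathrm{dist}(x,\Theta\setminus L)/\rho\},\qquad\chi(x)=\min\{1,(2-\|x-a\|/\alpha)_+\}.$$
Then $f=1$ on $L^-$ and $f=0$ on $\Theta\setminus L$. Almost everywhere on $\Theta$, we have $|\nabla f|\le\mathbf 1_{\partial L}/\rho$ and $|\nabla\chi|\le b/\alpha$.

The product $f\chi$ is supported in $a+2\alpha B$, whose Cheeger constant is $\mathrm{Ch}/(2\alpha)$. The coarea formula gives
$$\frac{\mathrm{Ch}}{2\alpha}\mathrm{vol}(L^-\cap V_a)\le\frac{\mathrm{Ch}}{2\alpha}\int f\chi\le\int|\nabla(f\chi)|\le\frac{\mathrm{vol}(\partial L)}\rho+\frac b\alpha\mathrm{vol}(L).$$

So (1) holds with $\beta=1/2$ and $\lambda=3\alpha/(\rho\,\mathrm{Ch})$. Note that $\lambda\le3+3\alpha/(\varepsilon\,\mathrm{Ch})$. Theorem 3.3 and the assumptions on $\delta$ now give
$$0.35\le\lambda n(3.5\varepsilon\rho+4\rho^2+5\delta)\le0.15+\frac{37.5\,n\alpha\varepsilon}{\mathrm{Ch}}.$$
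This proves (a).

**4. A padded partition of $\mathbb R^d$.** The Cheeger constant of a convex body is attained by a convex subset [2]. Let $S_0\subseteq(\alpha/2)B$ be such a set for $(\alpha/2)B$, and put $S_u=\{x:B(x,u)\subseteq S_0\}$ for $u>0$.

Perimeter is monotone on convex sets, so $\mathrm{vol}(S_0\setminus S_u)\le u\,\mathrm{Per}(S_0)$. With $\rho=\alpha/(400\,\mathrm{Ch})$, this gives $\mathrm{vol}(S_{2\rho})\ge0.99\,\mathrm{vol}(S_0)$.

Take a unit-rate Poisson process of centers and arrival times on $\mathbb R^d\times(0,\infty)$. Let $\Phi(y)$ be the earliest center $z$ with $y\in z+S_\rho$, or $\perp$ if there is none.

Fix $y$, and let $z$ be the earliest center with $y\in z+S_0$. The vector $y-z$ is uniform on $S_0$, so it lies in $S_{2\rho}$ with probability at least $0.99$. In that case $B(y,\rho)\subseteq z+S_\rho$, and no earlier translate of $S_\rho$ meets $B(y,\rho)$. Hence $y$ is padded and $\|\Phi(y)-y\|\le\alpha/2$.

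**5. The estimator.** Talagrand's comparison theorem [30] states that a centered vector $\xi$ with $\mathbb Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2}$ for all $v$ satisfies $\mathbb E\|\xi\|\le C\,\mathbb E\|G\|$ in every norm. Therefore $\mathbb E\|\bar X_\ell-\theta\|\le Cw/\sqrt\ell$, where $\theta$ is the mean of $P$.

For $n$ as in (b), Markov's inequality gives $\|\bar X_\ell-\theta\|\le\alpha/2$ with probability at least $0.99$. Lemma A.1 and Step 4 then give error at most $\alpha$ with probability at least $0.96$. This proves (b). ∎

## B Example: Isoperimetric Dimension versus Entropy

### B.1 General Bounds

**Upper bound.** We have $D_K(\alpha)\le C(1+H_K(\alpha/4))$.

Let $\pi$ be $(\alpha,\rho)$-expanding. Among closed balls of radius $\alpha/4$ centered in $K$, choose one whose mass is at least half the supremum. Expansion implies that the concentric ball of radius $\alpha/2$ has at least $2^{\lfloor\alpha/(4\rho)\rfloor}$ times its mass. Covering by a maximal packing shows that it has at most $2e^{H_K(\alpha/4)}$ times its mass. Comparing the two proves the bound.

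**Lower bound.** If $K$ contains a $k$-dimensional ball $\Omega$ of radius $4\alpha$, then $D_K(\alpha)\ge k/5$.

Let $\pi$ be uniform on $\Omega$, and put $s=1/(2k)$. A closed set $S\subseteq\Omega$ of diameter at most $\alpha$ has $\pi(S)\le4^{-k}$. Also, $S^{9\alpha s}\supseteq(1-s)S+s\Omega$. Hence $\pi(S^{9\alpha s})\ge\pi(S)^{1-s}\ge2\pi(S)$. General sets reduce to this case by intersecting with $\Omega$ and taking closures.

### B.2 The Cross-Polytope

Let $K$ be the unit $\ell_1$ ball in $\mathbb R^d$, and let $\alpha\le1$. The points $\alpha e_j$ show that $H_K(\alpha)\ge\log d$. In contrast, $D_K(\alpha)\le1024\,\alpha^{-3}$ for every $d$.

To see this, put $v=\alpha^2/8$ and $\rho=v^2/16$, and draw $U$ uniformly from $[1,2]$. Cut each coordinate axis at the points $\pm(U+i)v$ for $i=0,1,\dots$. Two points of $K$ in the same cell satisfy
$$|x-y|^2\le\|x-y\|_1\|x-y\|_\infty\le8v=\alpha^2.$$

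For $x\in K$, the ball $B(x,\rho)$ can be cut only in coordinates with $|x_j|>v/2$. There are at most $2/v$ such coordinates, and each is cut with probability at most $2\rho/v$. So the ball is uncut with probability at least $3/4$.

For any prior $\pi$, averaging now yields a cell whose set $S$ of uncut points satisfies $\pi(S)\ge\frac34\pi(S^\rho)>0$. Thus no prior is $(\alpha,\rho)$-expanding, and $D_K(\alpha)\le\alpha/\rho=1024\,\alpha^{-3}$.

The same body shows that Theorem 3.5 fails for general priors. Let $\Theta=RK$ with $R=4\sqrt{\log d}$, let $P_\theta=N(\theta,I)$, and let $\pi$ be uniform on the points $Re_j$. The task is to identify $j$, so $p=1/d$, and we may take $\tau=\kappa=R$.

As $d\to\infty$, the largest coordinate of a single record identifies $j$ with probability tending to one. Propose-test-release [13] then recovers $j$ from $n=O(\varepsilon^{-1}\log(1/\delta))$ records with probability at least $0.9$. Yet the bound in Theorem 3.5 tends to $13n\delta$, which is small when $\delta$ is.
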